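# On a Lower Bound for Optimal Control Algorithms Using an Augmented Hamiltonian

Claude

*Autonomous unpublished manuscript*

Algorithms of Sakawa–Shindo type minimize the Hamiltonian plus a penalty on the change of the control. We admit as penalty any nondecreasing function of the pointwise distance, possibly a different one in each step. Every step is required to lower the cost by a fixed multiple of its squared $L_1$-norm. For smooth problems with bounded states, a convex compact control set and a Hamiltonian convex in the control, the smallest defect in the minimum principle is then $O(1/\ell)$, where $\ell$ is the $L_1$-length travelled by the iterates.

We construct a single control-affine problem with polynomial data on which, from an open set of initial controls, no such algorithm improves this bound by more than a power of $\ln\ell$. From these initial controls the cost error after $k$ steps is at least a negative power of $\ln k$, and no subsequence converges in $L_1$ to an extremal. For the penalties $|u-v|^q$, $1\le q\le2$, with a large constant weight, the worst-case order of the smallest defect is $k^{-(1-1/q)}$ up to logarithms.

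Key words: optimal control, augmented Hamiltonian, Pontryagin's minimum principle, length of descent paths, lower bounds

AMS subject classification: 49M05, 49K15, 90C60

## 1. Introduction

The algorithm of SAKAWA and SHINDO [14] adds a quadratic penalty to the Hamiltonian. Under suitable assumptions the cost decreases and the optimality condition holds asymptotically; see BONNANS [3] and, for later variants, [5, 12]. FLEMMIG and POPPE [8] proposed an $L_1$-penalty. The decrease of the cost then dominates the $L_1$-norm of the step, so the iterates have finite length and converge in $L_1$. They also asserted that the limit satisfies the minimum principle. This is not correct in general (Remark 1). It raises the question of how much accuracy can be obtained for a given length if the penalty may be chosen freely.

For polynomial costs in finite dimension, finite length and stationarity are compatible. By the Łojasiewicz inequality, bounded sequences generated by the standard descent methods have both properties [1, 2]. SCAGLIOTTI [15] proved convergence of the gradient flow for a class of analytic control problems with a quadratic control cost. In Hilbert space the inequality may fail [10], and PARK and PEGO [13] found a nonconvergent gradient flow with a cubic nonlinearity.

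Quantitative lower bounds are known in other settings. The slow example for steepest descent of CARTIS, GOULD and TOINT [7] is interpolated along an unbounded sequence of iterates. In the oracle bounds of CARMON, DUCHI, HINDER and SIDFORD [6], the function and the dimension depend on the accuracy. For Nesterov's Chebyshev–Rosenbrock polynomials, JARRE [11] showed that a polygonal descent path needs a number of segments exponential in the dimension.

We use one fixed polynomial problem with bounded controls, and we treat all the penalties at once. First we show that the inequality of [8] has a counterpart for every nondecreasing penalty, provided the steps pass a weak descent test (Theorem 1). It implies that a defect $\delta$ is reached before the length exceeds $O(1/\delta)$. On our example, from an open set of initial controls depending only on the constant in the test, the length $\delta^{-1}\ln^{-O(1)}(1/\delta)$ is also necessary. A cost error $\delta$ requires a number of steps exponential in a power of $1/\delta$ (Theorem 2). Finally we determine, up to logarithms, the rates for the power penalties between those of [8] and [14] (Theorem 3).

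The example borrows two ideas. Repeated doubling of an angle underlies Nesterov's polynomials. The iteration of a map by two alternately frozen variables of a differential equation is taken from BRANICKY [4]; for polynomial equations see [9]. In our problem the number of doublings is determined by the control, and it must grow as the cost decreases.

## 2. Problem

Let $T=[0,1]$, and let $U\subset\mathbf R^m$ be convex and compact with diameter $D>0$. By $U_{ad}$ we denote the set of measurable functions $u:T\to U$. We minimize

$$J(u)=\int_T L(x,u,t)\,dt+g(x(1)),\qquad \dot x=f(x,u,t),\quad x(0)=x_0, \tag{1}$$

over $U_{ad}$, and we put $J^*=\inf J$. The Euclidean norm is written $|\cdot|$, and the norm of $L_p$ is written $\|\cdot\|_p$. The Hamiltonian is $H=L+(\lambda,f)$. The costate solves $\dot\lambda=-H_x$, $\lambda(1)=g_x(x(1))$.

Throughout we use the following **Hypotheses**:

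(A1) $f$, $L$ and $g$ are twice continuously differentiable.

(A2) The states belonging to $u\in U_{ad}$ exist on $T$ and are uniformly bounded.

(A3) $H$ is convex in the control.

The *defect* of a control $u$ with state $x$ and costate $\lambda$ is

$$\theta(u)=\int_T\Big[H(x,u,\lambda,t)-\min_{v\in U}H(x,v,\lambda,t)\Big]dt .$$

It vanishes exactly when $u$ is an *extremal*, that is, when $u$ satisfies the minimum principle.

**Algorithm:** Let $u^0\in U_{ad}$ and $\eta>0$ be given, and put $k=1$.

Step 1: Find the state $x^{k-1}$ and the costate $\lambda^{k-1}$ of $u^{k-1}$.

Step 2: Choose, by any rule, a nondecreasing function $\varphi_k:[0,\infty)\to[0,\infty)$ with $\varphi_k(0)=0$. Find $u^k\in U_{ad}$, with state $x^k$, such that for almost all $t$ the value $u^k(t)$ minimizes

$$H(x^k(t),v,\lambda^{k-1}(t),t)+\varphi_k(|v-u^{k-1}(t)|),\qquad v\in U. \tag{2}$$

Step 3: If

$$J(u^k)-J(u^{k-1})\le-\eta\|u^k-u^{k-1}\|_1^2, \tag{3}$$

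increase $k$ by one and go to Step 1. Otherwise repeat Step 2.

We consider infinite sequences of accepted controls. All proofs remain valid with $x^{k-1}$ in place of $x^k$ in (2), as in [5]. The penalty $\varphi_k(\rho)=\rho^2/\varepsilon_k$ is that of [14]. After integration over $T$, the penalty $\rho/\varepsilon_k$ is that of [8]. The descent inequalities of both papers imply (3).

**Remark 1:** Theorem 2 of [8] rests on the inequality

$$J(u^k)-J(u^{k-1})\le-\alpha_0\|u^k-u^{k-1}\|_1, \tag{4}$$

where $\alpha_0>0$ may be prescribed. Take $\dot x=u$, $U=[-1,1]$, $L=0$, $g(x)=x$, $u^0=0$ and $\alpha_0>1$. Then (4) forces $u^k=0$ for all $k$, although $\theta(0)=1$. So the limit need not be an extremal. In the proof of Assertion 4 of that theorem, the subgradient of the penalty is missing from the variational inequality.

We need a standard expansion.

**Lemma 1:** *There is a constant $C_0>0$ with the following property. Let $u,u',\tilde u\in U_{ad}$ satisfy $\|u'-u\|_1\le\rho$ and $\|\tilde u-u\|_1\le\rho$. Let $\lambda$ be the costate of $u$ and $\tilde x$ the state of $\tilde u$. Then*

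$$\Big|J(u')-J(u)-\int_T\big[H(\tilde x,u',\lambda,t)-H(\tilde x,u,\lambda,t)\big]dt\Big|\le C_0\rho^2 .$$

**Proof:** Let $x,x'$ be the states of $u,u'$. By Gronwall's lemma the costates are uniformly bounded, and $x'-x$ and $\tilde x-x$ are uniformly $O(\rho)$. Integration by parts gives

$$\begin{aligned}J(u')-J(u)={}&\int_T\big[H(x',u',\lambda,t)-H(x,u,\lambda,t)-H_x(x,u,\lambda,t)(x'-x)\big]dt\\&+g(x'(1))-g(x(1))-g_x(x(1))(x'(1)-x(1)).\end{aligned}$$

Taylor's formula in the state now proves the assertion with $x'$ in place of $\tilde x$. On a ball containing all states, the function $H(\cdot,u'(t),\lambda(t),t)-H(\cdot,u(t),\lambda(t),t)$ has a Lipschitz constant $O(|u'(t)-u(t)|)$. Hence replacing $x'$ by $\tilde x$ changes the integral by $O(\rho^2)$ ∎

## 3. Estimation of the cost functional

For a sequence $(u^k)\subset U_{ad}$ we write

$$\Delta_k=J(u^{k-1})-J(u^k),\qquad \ell_k=\sum_{j=1}^k\|u^j-u^{j-1}\|_1 .$$

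Given $\sigma>0$, we call $(u^k)$ a *$\sigma$-descent sequence* if for all $k\ge1$

$$\Delta_k\ge\sigma\,\theta(u^{k-1})\,\|u^k-u^{k-1}\|_1, \tag{5}$$

$$\Delta_k\ge\sigma\,\big(J(u)-J(u^{k-1})\big)\quad\text{for all } u \text{ on the segment }[u^{k-1},u^k]. \tag{6}$$

Condition (5) is an $L_1$-version of the descent condition of ABSIL, MAHONY and ANDREWS [1]. Condition (6) prevents a step from jumping over a high ridge. Since $\theta$ is bounded and $J$ is Lipschitz continuous in $L_1$, inequality (4) implies both for a suitable $\sigma$.

**Theorem 1:** *Let* (A1)–(A3) *hold.*

1. *Every sequence generated by the algorithm is a $\sigma$-descent sequence, where $\sigma>0$ depends only on the problem and on $\eta$.*

2. *Every $\sigma$-descent sequence satisfies*

$$\ell_k\min_{j<k}\theta(u^j)\le\sum_{j=1}^\infty\theta(u^{j-1})\|u^j-u^{j-1}\|_1\le\frac{J(u^0)-J^*}{\sigma}. \tag{7}$$

**Proof:** 1. Fix $k$. Put $h_t(v)=H(x^k(t),v,\lambda^{k-1}(t),t)$ and

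$$d(t)=|u^k(t)-u^{k-1}(t)|,\qquad b(t)=h_t(u^{k-1}(t))-h_t(u^k(t)),\qquad \gamma(t)=h_t(u^{k-1}(t))-\min_U h_t .$$

Lemma 1 and the Lipschitz continuity of $H$ in the state give

$$\Big|\Delta_k-\int_Tb\,dt\Big|\le C_0\|d\|_1^2,\qquad\Big|\theta(u^{k-1})-\int_T\gamma\,dt\Big|\le C\|d\|_1 . \tag{8}$$

Comparison with $v=u^{k-1}(t)$ in (2) shows that $\varphi_k(d(t))\le b(t)$.

Now let $\bar v$ minimize $h_t$, and let $0\le\rho\le D$. The point $v=u^{k-1}(t)+(\rho/D)(\bar v-u^{k-1}(t))$ belongs to $U$ and has distance at most $\rho$ from $u^{k-1}(t)$. By (A3), $h_t(v)\le h_t(u^{k-1}(t))-\rho\gamma(t)/D$. Comparison with this point yields

$$\rho\,\gamma(t)/D\le b(t)+\varphi_k(\rho). \tag{9}$$

We take for $\rho$ the displacement $d(s)$ at a second time $s$. Then $d(s)\gamma(t)\le D(b(t)+b(s))$, an inequality in which the penalty no longer occurs. Integrating over $T\times T$ and using (8) and (3), we get

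$$\theta(u^{k-1})\|d\|_1\le2D\Delta_k+C\|d\|_1^2\le(2D+C/\eta)\Delta_k .$$

This proves (5).

For $u$ on the segment $[u^{k-1},u^k]$, convexity gives $h_t(u(t))\le h_t(u^{k-1}(t))$. Lemma 1 then yields $J(u)-J(u^{k-1})\le C_0\|d\|_1^2\le C_0\Delta_k/\eta$. This proves (6).

2. This follows by summing (5) ∎

## 4. A polynomial control problem

Let $\psi(z)=z^2(2-|z|^2)$ for $z\in\mathbf C$. For $|z|\le\sqrt2$ we have

$$|\psi(z)|=1-(1-|z|^2)^2\le1 . \tag{10}$$

Near the unit circle $\psi$ doubles the argument. On the circle its radial derivative vanishes, so its real derivative $\psi'$ has operator norm $2$ there.

For a parameter $\zeta\ne0$ put $\kappa=\pi(1-\zeta^8)/\zeta$. We introduce an auxiliary system for $X=(y,a_1,a_2,z_1,z_2)\in\mathbf C\times\mathbf R^2\times\mathbf C^2=\mathbf R^8$:

$$\begin{aligned}&\dot y=i\pi y/\zeta,\qquad \dot a_1=\kappa a_1^2\operatorname{Re}y,\qquad\dot a_2=-\kappa a_2^2\operatorname{Re}y,\\&\dot z_1=\zeta^2a_1(\psi(z_2)-z_1),\qquad\dot z_2=\zeta^2a_2(\psi(z_1)-z_2).\end{aligned} \tag{11}$$

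We write it as $\dot X=F(X,\zeta)$ and take the initial value $X_0(\zeta)=(1,1,1,1+i\zeta,1+i\zeta)$. For $0<\zeta<1$ the first three components of the solution are

$$y^*=e^{i\pi t/\zeta},\qquad a_1^*=\frac1{1-(1-\zeta^8)\sin(\pi t/\zeta)},\qquad a_2^*=\frac1{1+(1-\zeta^8)\sin(\pi t/\zeta)} .$$

Thus $1/2\le a_j^*\le\zeta^{-8}$. The functions $a_1^*$ and $a_2^*$ have high peaks in turn. During a peak one of $z_1,z_2$ is overwritten by $\psi$ of the other, so an angle is doubled about $1/\zeta$ times on $T$.

**Problem (P):** Let $U=[-4,4]^{17}$ and $u=(u_0,u_1,u_2)\in\mathbf R\times\mathbf R^8\times\mathbf R^8$. Let $S$ be the diagonal matrix which multiplies $y$ by $\zeta$ and the other components by $\zeta^{18}$. Put

$$\zeta=\int_Tu_0\,dt,\qquad Y(t)=\int_Tu_1\,ds+\int_0^tu_2\,ds,\qquad X(t)=S^{-1}Y(t),$$

$$E(t)=X(t)-X_0(\zeta)-\int_0^tF(X(s),\zeta)\,ds .$$

The cost is

$$J(u)=\zeta^{2000}+\int_T|\zeta^{100}E(t)|^2\,dt . \tag{12}$$

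The function $\zeta^{90}F(S^{-1}Y,\zeta)$ is a polynomial in $(Y,\zeta)$, of degree $5$ in $Y$. Hence (12) extends to $\zeta=0$, with value $0$. So $J^*=0$, and $u=0$ is optimal. The exponents are chosen only for convenience.

To put (P) into the form (1), we take three groups of states:

- the components of $\int_0^tu\,ds$;
- the primitives of all monomials of degree at most $5$ in $\int_0^tu_2\,ds$;
- the primitives of all monomials of degree at most $2$ in the preceding states.

The vector $\zeta^{100}E(t)$ is affine in the first two groups at time $t$. Its coefficients are polynomials in the terminal values $\zeta$ and $\int_Tu_1\,dt$. Therefore

$$\dot x=f_0(x)+Bu,\qquad x(0)=0,\qquad J(u)=g(x(1)),$$

with polynomials $f_0,g$ and a constant matrix $B$.

The system is triangular, so (A1)–(A3) hold. The linear growth assumed in [8] can be arranged by cutting off $f_0$ outside a large ball, which changes no state, costate or iterate. The minimizers of (2) do not depend on $x^k$. Hence, by measurable selection, Step 2 can be carried out for every continuous penalty. Since $H$ is affine in $u$, Lemma 1 gives

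$$\theta(u)\ge J'(u)(u-\hat u)\qquad\text{for all }\hat u\in U_{ad}. \tag{13}$$

In the rest of this section, $C$ and the constants in $O(\cdot)$ are absolute, and $r_0>0$ is a sufficiently small absolute constant. We study the set

$$W=\{u\in U_{ad}\mid 0<\zeta\le r_0,\ J(u)\le\zeta^{1999}\}.$$

For $0<\zeta\le r_0$ we have $|X|,|\dot X|\le23\zeta^{-18}$. On the ball of radius $24\zeta^{-18}$, the functions $F$, $F_X$, $F_{XX}$ and $F_\zeta$ are $O(\zeta^{-90})$. All these quantities, and also $\dot E$, are therefore bounded by $\zeta^{-100}$.

From now on $y,a_j,z_j$ denote the components of the function $X$ belonging to $u$. For integers $0\le n\le1/\zeta$ we put $w_n=z_2(n\zeta)$ if $n$ is even, and $w_n=z_1(n\zeta)$ if $n$ is odd. Finally, let $A(t)=F_X(X(t),\zeta)$.

**Lemma 2:** *For $u\in W$ the following holds.*

(i) *On $T$ we have $|E|\le\zeta^{500}$, $|y-y^*|\le\zeta^{300}$, $|a_j-a_j^*|\le\zeta^{300}$ and $|z_j|\le2$.*

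(ii) *We have $w_0=1+i\zeta+O(\zeta^3)$, $\big||w_n|-1\big|\le\zeta$, and $w_n=\psi(w_{n-1})+O(\zeta^3)$ for $n\ge1$.*

(iii) *The transition matrix $\Phi$ of $\dot\xi=A(t)\xi$ satisfies $|\Phi(t,s)|\le\zeta^{-34}2^{1/\zeta}$ for $s\le t$.*

**Proof:** We repeatedly use the following consequence of variation of constants. If $\dot z=\alpha(p-z)+e$ with $\alpha\ge0$, then $z(t)$ differs by at most $\int_s^t|e|$ from a weighted mean of $z(s)$ and the values of $p$ on $[s,t]$. The weight of $z(s)$ is $\exp(-\int_s^t\alpha)$.

(i) By (12), $\|E\|_2^2\le\zeta^{1799}$. If $|E|$ exceeded $\zeta^{500}$ somewhere, it would exceed $\zeta^{500}/2$ on an interval of length $\zeta^{600}/2$. This would give $\|E\|_2^2\ge\zeta^{1600}/8$, which is impossible.

Consequently $\tilde X=X-E$ starts at $X_0(\zeta)$ and satisfies (11) with an error of at most $\zeta^{400}$. In particular $|\tilde y-y^*|\le\zeta^{400}$.

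As long as $\tilde a_j\ge1/3$, integration of the equation for $1/\tilde a_j$ gives

$$|1/\tilde a_j-1/a_j^*|\le(\kappa+9)\zeta^{400}\le\zeta^{398}.$$

Since $\zeta^8\le1/a_j^*\le2$, the condition $\tilde a_j\ge1/3$ persists on $T$, and $|\tilde a_j-a_j^*|\le\zeta^{380}$.

As long as $|\tilde z_1|,|\tilde z_2|\le\sqrt2$, the weighted mean and (10) give $|\tilde z_j|\le1+\zeta$. Hence this bound also persists. Adding $E$ proves (i).

(ii) Let $I_n=[n\zeta,(n+1)\zeta]\cap T$. We take $n$ even; for odd $n$ the indices $1$ and $2$ are exchanged. On $I_n$ we have $a_2^*\le1$. Therefore

$$\int_{I_n}\zeta^2a_2\,dt\le2\zeta^3,\qquad z_2(t)=w_n+O(\zeta^3)\quad(t\in I_n), \tag{14}$$

and the same holds for $\tilde a_2$ and $\tilde z_2$.

Suppose that $(n+1)\zeta\le1$. Within distance $\zeta^5$ of the midpoint of $I_n$ we have $1/a_1^*\le\zeta^8+\pi^2\zeta^8/2\le6\zeta^8$. Hence $\int_{I_n}\zeta^2\tilde a_1\,dt\ge1/(4\zeta)$. The weighted mean for $\tilde z_1$ gives

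$$w_{n+1}=\psi(w_n)+O(\zeta^3)+O(e^{-1/(4\zeta)}).$$

The formula for $w_0$ follows from $X(0)=X_0(\zeta)+E(0)$. If $\big||w_n|-1\big|\le\zeta$, then (10) gives $\big||w_{n+1}|-1\big|\le C\zeta^2\le\zeta$. Induction completes the proof of (ii).

(iii) The matrix $A$ is block triangular, with blocks belonging to $y$, to $(a_1,a_2)$ and to $(z_1,z_2)$. The transition matrix of the first diagonal block is a rotation.

The second diagonal block is a diagonal matrix with entries $\pm2\kappa a_j\operatorname{Re}y=2\dot a_j^*/a_j^*+O(1)$. Its transition matrix is therefore $O(\zeta^{-16})$.

The third diagonal block defines the system

$$\dot\xi_j=\zeta^2a_j\big(\psi'(z_{3-j})\xi_{3-j}-\xi_j\big),\qquad j=1,2 .$$

Consider a subinterval of $I_n$, again with $n$ even. Let $M_0$ be the initial value of $\max(|\xi_1|,|\xi_2|)$, and let $M$ be its maximum on the subinterval. By (14) and (ii),

$$|\xi_2|\le M_0+C\zeta^3M,\qquad|\psi'(z_2)|\le2+C\zeta .$$

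The weighted mean for $\xi_1$ gives $M\le(2+C\zeta)(M_0+C\zeta^3M)$. Hence $M\le(2+C\zeta)M_0$ with a larger $C$. There are at most $1/\zeta+1$ intervals $I_n$, so the transition matrix of this block is $O(2^{1/\zeta})$.

By (i), the coupling from the first block to the second is $O(\zeta^{-17})$, and that from the second to the third is $O(1)$. There is no other coupling. Variation of constants gives $|\Phi(t,s)|\le C\zeta^{-33}2^{1/\zeta}$ ∎

By (i), the $y$-component of $SF(X,\zeta)$ has modulus $\pi+O(\zeta)$, and the other components are $O(\zeta)$. The same is true for the exact solution of (11), which exists on $T$ by the argument used for $\tilde z_j$. With this solution, $(\zeta,SX_0,SF(X,\zeta))$ is an admissible control with $E=0$. Thus

$$\text{every }\zeta\in(0,r_0]\text{ belongs to an admissible control with }J(u)=\zeta^{2000}. \tag{15}$$

The next two lemmas estimate the length of paths in $W$ and the defect on $W$. The same exponential factor occurs in both.

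**Lemma 3:** *If an $L_1$-continuous path in $W$ contains points with $1/\zeta=N-1$ and with $1/\zeta=N$, then its $L_1$-length is at least $N^{-23}2^N$.*

**Proof:** Passing to a subpath, we may assume that these points are the end points and that $N-1\le1/\zeta\le N$ throughout. Put $n=\lfloor N\rfloor-1$.

For $j\le n$, the number $w_j$ is a component of $\zeta^{-18}Y(j\zeta)$. Both $Y$ and $\dot Y$ are bounded by absolute constants. Hence $w_j$ is a Lipschitz function of $u$ on the path, with constant $CN^{19}\le N^{20}$ in the $L_1$-norm.

Choose continuous arguments $\alpha_j$ of $w_j$ along the path, and let $\delta_j$ be their total increments. By Lemma 2(ii), the continuous function $\alpha_{j+1}-2\alpha_j$ stays within $O(N^{-3})$ of $2\pi\mathbf Z$. Therefore $\delta_{j+1}=2\delta_j+O(N^{-3})$, and

$$\delta_n=2^n\big(\delta_0+O(N^{-3})\big).$$

The formula for $w_0$ gives $|\delta_0|=N^{-2}+O(N^{-3})$. Thus $|\delta_n|\ge2^{N-3}N^{-2}$.

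Since $|w_n|\ge1/2$, the curve described by $w_n$ has length at least $2^{N-4}N^{-2}$. Division by the Lipschitz constant proves the lemma ∎

**Lemma 4:** *Every $u\in W$ satisfies*

$$\theta(u)\ge\zeta^{2300}\,2^{-1/\zeta}. \tag{16}$$

*If in addition $J(u)\ge2\zeta^{2000}$, then*

$$\theta(u)\ge\zeta^{1400}\,2^{-1/\zeta}. \tag{17}$$

**Proof:** Put $N=1/\zeta$, $\beta=\zeta^{-200}\theta(u)$ and

$$\Lambda(t)=\int_t^1E\,ds,\qquad\mu=E-A^\top\Lambda,\qquad P(t)=\int_t^1\mu\,ds .$$

For fixed $\zeta$, the derivative of $J$ in a direction $\delta X$ equals $2\zeta^{200}\int_T(\mu,\delta X)\,dt$.

The values of $u$ may lie on the boundary of $U$, so we must check that our variations are admissible. For a vector $h_0$ and a measurable function $h$ with $|h_0|\le1$ and $|h(t)|\le1$, put

$$\hat X=X-\mu-h_0-\int_0^th\,ds,\qquad\hat u=\big(u_0,\ S\hat X(0),\ S\,d\hat X/dt\big).$$

Then $S\hat X(0)=O(\zeta)$ and

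$$d\hat X/dt=F(X,\zeta)+d(A^\top\Lambda)/dt-h .$$

By Lemma 2(i), the middle term is $O(\zeta^{300})$. Hence every component of $S\,d\hat X/dt$ has modulus at most $\pi+O(\zeta)<4$, and $\hat u\in U_{ad}$. From (13) we obtain

$$\theta(u)\ge2\zeta^{200}\Big(\|\mu\|_2^2+(P(0),h_0)+\int_T(P,h)\,dt\Big).$$

Maximization over $h_0$ and $h$ gives

$$\|\mu\|_2^2+|P(0)|+\|P\|_1\le\beta . \tag{18}$$

The function $\Gamma=\Lambda-P$ solves $\dot\Gamma=-A^\top\Gamma-A^\top P$ with $\Gamma(1)=0$. So $\Gamma(t)=\int_t^1\Phi(s,t)^\top A(s)^\top P(s)\,ds$, and Lemma 2(iii) yields

$$\|\Gamma\|_\infty\le\zeta^{-134}2^N\beta,\qquad|\Lambda(0)|+\|\Lambda\|_1\le\zeta^{-135}2^N\beta . \tag{19}$$

Next we use (13) with $\hat u=(\zeta-1,u_1,u_2)$. It shows that $\theta(u)$ is at least the derivative of $J$ with respect to $\zeta$ at fixed $Y$. With $X_\zeta=(\partial S^{-1}/\partial\zeta)Y$, this derivative is

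$$2000\zeta^{1999}+200\zeta^{199}\|E\|_2^2+2\zeta^{200}\Big[\int_T(\mu,X_\zeta)\,dt-(\Lambda(0),X_0'(\zeta))-\int_T(\Lambda,F_\zeta)\,dt\Big].$$

The first integral equals $(P(0),X_\zeta(0))+\int_T(P,\dot X_\zeta)\,dt$, and both $X_\zeta$ and $\dot X_\zeta$ are $O(\zeta^{-19})$. By (18) and (19), the bracket has modulus at most $3\zeta^{-235}2^N\beta$. The term containing $\|E\|_2^2$ is nonnegative. Therefore

$$\theta(u)\ge2000\zeta^{1999}-6\zeta^{-235}2^N\theta(u),$$

which implies (16).

Finally let $J(u)\ge2\zeta^{2000}$, so that $\|E\|_2\ge\zeta^{900}$. We have $E=\mu+A^\top(P+\Gamma)$ and $\|P\|_\infty\le\|\mu\|_2$. By (18) and (19),

$$\zeta^{900}\le\zeta^{-101}\sqrt\beta+\zeta^{-234}2^N\beta .$$

Hence $\theta(u)\ge\zeta^{2202}/4$ or $\theta(u)\ge\zeta^{1334}2^{-N}/2$. For small $r_0$, either inequality implies (17) ∎

## 5. Results on convergence

It remains to show that a descent sequence cannot leave $W$. To do so it would have to travel a long way through the region where (17) holds. By (5), the cost would then drop by more than its whole value.

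**Theorem 2:** *Consider Problem* (P). *For every $\sigma>0$ there is a nonempty set $O_\sigma$, open in $U_{ad}$ with respect to the $L_1$-norm, with the following property. For each $u^0\in O_\sigma$ there is a $c>0$ such that every $\sigma$-descent sequence starting at $u^0$ satisfies:*

1. *For all $k$,*
$$\theta(u^k)\ge\frac{c}{(2+\ell_k)\ln^{2323}(2+\ell_k)} . \tag{20}$$

2. *For all $k$,*
$$J(u^k)-J^*\ge\frac{c}{\ln^{2000}(2+\ell_k)}\ge\frac{c}{\ln^{2000}(2+Dk)} .$$

3. *Exactly one of the following cases occurs.*

   (a) *The sequence has finite length and converges in $L_1$ to a control which is not an extremal.*

   (b) *We have $J(u^k)\to J^*$, and $\liminf\|u^k-\hat u\|_1\ge\pi$ for every $\hat u\in L_1(T,\mathbf R^{17})$.*

*In particular, for given $\eta$ there is one open set of initial controls from which these assertions hold for the algorithm with every choice of the penalties.*

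**Proof:** Put

$$O_\sigma=\{u\in U_{ad}\mid0<\zeta<r_1,\ J(u)<2\zeta^{2000}\},$$

where $r_1\le r_0/4$ is sufficiently small in terms of $\sigma$. This set is open, and it is nonempty by (15). Let $\zeta_k$ belong to $u^k$, and put $N_k=1/\zeta_k$. The cost is nonincreasing by (5), so (12) gives $|\zeta_k|\le2r_1$. We prove by induction that

$$\zeta_k>0,\qquad J(u^k)\le3\zeta_k^{2000}. \tag{21}$$

This holds for $k=0$. Suppose that it holds for all indices less than $k$.

Since $J\ge0$, we have $\Delta_k\le J(u^{k-1})$. By (6), on the segment $[u^{k-1},u^k]$,

$$J\le3(1+1/\sigma)N_{k-1}^{-2000}\le(N_{k-1}+1)^{-1999}.$$

Thus the segment remains in $W$ as long as $|1/\zeta-N_{k-1}|\le1$. Its length is at most $D$, whereas the bound of Lemma 3 exceeds $D$ for small $r_1$. So equality is never reached. Consequently

$$[u^{k-1},u^k]\subset W,\qquad|1/\zeta-N_{k-1}|<1\ \text{ on this segment}. \tag{22}$$

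In particular $\zeta_k>0$. The same argument applies to all earlier segments.

Assume now that $J(u^k)>3\zeta_k^{2000}$. Let $l<k$ be the last index with $J(u^l)\le2\zeta_l^{2000}$. Then $3\zeta_k^{2000}<2\zeta_l^{2000}$, and so

$$N_k>(3/2)^{1/2000}N_l\ge N_l+2 .$$

The polygon from $u^l$ to $u^k$ therefore contains a subpath on which $1/\zeta$ runs from $N_l+1$ to $N_l+2$ and stays between these values. By Lemma 3, the segments meeting this subpath have total length at least $(N_l+2)^{-23}2^{N_l+2}$.

By (22), each of these segments starts at an iterate $u^j$ with $N_l<N_j<N_l+3$. Hence $l<j<k$, and by the choice of $l$, estimate (17) applies to $u^j$. Summing (5) over these segments gives

$$2N_l^{-2000}\ge J(u^l)\ge\sigma\,(N_l+3)^{-1400}2^{-N_l-3}\,(N_l+2)^{-23}2^{N_l+2}\ge\frac\sigma2(N_l+3)^{-1423}.$$

Since $N_l\ge1/(2r_1)$, this is impossible for small $r_1$. Thus (21) and (22) hold for all $k$.

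1. If $N_k\ge N_0+1$, Lemma 3 gives $\ell_k\ge N_k^{-23}2^{N_k}$. Otherwise $N_k$ is bounded in terms of $u^0$. In both cases, with constants depending only on $u^0$,

$$2^{N_k}\le CN_k^{23}(2+\ell_k),\qquad\text{and hence}\qquad N_k\le C\ln(2+\ell_k).$$

Inserting these bounds into (16) proves (20).

2. This follows from $J(u^k)\ge N_k^{-2000}$, the bound on $N_k$, and $\ell_k\le Dk$.

3. Suppose first that $\lim J(u^k)>0$. Then $\inf\zeta_k>0$ by (21), and $\inf\theta(u^k)>0$ by (16). By (7) the length is finite, so the sequence converges in $L_1$. Its limit belongs to $W$, and it has positive defect by (16). This is case (a).

Otherwise $J(u^k)\to0$ and $\zeta_k\to0$. Let $y^k$ be the $y$-component of the function $X$ belonging to $u^k$. The corresponding complex component of $u_2^k$ is $\zeta_k\dot y^k$. Integration by parts and Lemma 2(i) give

$$\int_T\zeta_k\dot y^k(t)\,e^{-i\pi t/\zeta_k}\,dt\to i\pi .$$

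For the corresponding component of a fixed $\hat u\in L_1$, the same integrals tend to $0$ by the Riemann–Lebesgue lemma. This proves (b).

The last statement follows from Theorem 1 ∎

**Remark 2:** By (7), the bound (20) is optimal up to the logarithmic factor. Some such factor is unavoidable. Indeed, if $\ell_k\to\infty$, the series

$$\sum_k\frac{\ell_k-\ell_{k-1}}{(2+\ell_{k-1})\ln(2+\ell_{k-1})}$$

diverges, whereas the series in (7) converges. So on no problem satisfying (A1)–(A3) can a $\sigma$-descent sequence of infinite length obey (20) with the exponent $1$ in place of $2323$.

We finish with the power penalties.

**Theorem 3:** *Let* (A1)–(A3) *hold. Let $\varphi_k(\rho)=\rho^q/\varepsilon$, where $1\le q\le2$ and $0<\varepsilon\le\min(1,1/D)/(2C_0+2)$.*

1. *Every step passes the test* (3) *with $\eta=1$, and*
$$\ell_k\le Ck^{1-1/q},\qquad\min_{j<k}\theta(u^j)\le Ck^{-(1-1/q)} .$$

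2. *For Problem* (P) *there is a nonempty open set of initial controls, independent of $q$ and $\varepsilon$, from which*
$$\min_{j<k}\theta(u^j)\ge c\,k^{-(1-1/q)}(\ln k)^{-2323}\qquad(k\ge2).$$
*From these initial controls, case* (a) *of Theorem 2 occurs for $q=1$, and case* (b) *occurs for $q>1$.*

*The positive constants $C$ and $c$ do not depend on $k$.*

**Proof:** 1. We use the notation of the proof of Theorem 1 and put $G_k=\int_Tb\,dt$. Since $b\ge d^q/\varepsilon$ and $\|d\|_1\le D$,

$$G_k\ge\|d\|_1^q/\varepsilon\ge(2C_0+2)\|d\|_1^2 .$$

By (8), $\Delta_k\ge G_k/2\ge\|d\|_1^2$. Hence the test is passed, and $\sum G_k\le2(J(u^0)-J^*)$. Hölder's inequality gives the bound on $\ell_k$.

Among the first $k$ steps there is one, say step $j$, with $G_j\le C/k$. For this step we integrate (9) with $\rho=Dk^{-1/q}$ and obtain $\int_T\gamma\,dt\le Ck^{-(1-1/q)}$. Moreover $\|d\|_1\le Ck^{-1/q}\le Ck^{-(1-1/q)}$. Now (8) gives the required bound on $\theta(u^{j-1})$.

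2. Take the set $O_\sigma$ with $\sigma$ from Theorem 1 for $\eta=1$. The lower bound follows from (20), since $\ell_j\le Ck^{1-1/q}$ for $j<k$.

For $q=1$ the length is finite, so we are in case (a). For $q>1$, Assertion 1 gives $\inf_k\theta(u^k)=0$. By (20) the length is then infinite, so we are in case (b) ∎

## REFERENCES

[1] ABSIL, P.-A., R. MAHONY and B. ANDREWS: *Convergence of the iterates of descent methods for analytic cost functions.* SIAM J. Optim. **16** (2005), 531–547.

[2] ATTOUCH, H., J. BOLTE and B. F. SVAITER: *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods.* Math. Program. **137** (2013), 91–129.

[3] BONNANS, J. F.: *On an algorithm for optimal control using Pontryagin's maximum principle.* SIAM J. Control Optim. **24** (1986), 579–588.

[4] BRANICKY, M. S.: *Universal computation and other capabilities of hybrid and continuous dynamical systems.* Theoret. Comput. Sci. **138** (1995), 67–100.

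[5] BREITENBACH, T., and A. BORZÌ: *A sequential quadratic Hamiltonian scheme for solving non-smooth quantum control problems with sparsity.* J. Comput. Appl. Math. **369** (2020), 112583.

[6] CARMON, Y., J. C. DUCHI, O. HINDER and A. SIDFORD: *Lower bounds for finding stationary points I.* Math. Program. **184** (2020), 71–120.

[7] CARTIS, C., N. I. M. GOULD and PH. L. TOINT: *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems.* SIAM J. Optim. **20** (2010), 2833–2852.

[8] FLEMMIG, U., and H. POPPE: *On an algorithm for optimal control using an augmented Hamiltonian.* Z. Anal. Anwendungen **10** (1991).

[9] GRAÇA, D. S., M. L. CAMPAGNOLO and J. BUESCU: *Computability with polynomial differential equations.* Adv. in Appl. Math. **40** (2008), 330–349.

[10] HARAUX, A., and M. A. JENDOUBI: *The Convergence Problem for Dissipative Autonomous Systems.* Cham: Springer 2015.

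[11] JARRE, F.: *On Nesterov's smooth Chebyshev–Rosenbrock function.* Optim. Methods Softw. **28** (2013), 478–484.

[12] KATZ, R., F. CALÀ CAMPANA and G. GIORDANO: *Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.* arXiv:2604.25279 (2026).

[13] PARK, S., and R. L. PEGO: *Convergence and non-convergence in a nonlocal gradient flow.* arXiv:2308.04281 (2023).

[14] SAKAWA, Y., and Y. SHINDO: *On global convergence of an algorithm for optimal control.* IEEE Trans. Automat. Control **AC-25** (1980), 1149–1153.

[15] SCAGLIOTTI, A.: *A gradient flow equation for optimal control problems with end-point cost.* arXiv:2107.00556 (2021).
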